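# An Approximate Reverse Triangle Inequality for $p$-Resistance, with Parameterized Approximation Schemes for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster showed that the $(p-1)$th root of the $p$-resistance is a metric on the vertices of a graph, and deduced a $2^{p-1}$-approximation for $k$-center clustering in $p$-resistance. We prove a structure theorem for this metric, valid for each fixed $p\in(1,\infty)$ on all finite connected weighted graphs. Any distribution on a set of diameter $D$ can be split into classes, with entropy polynomial in $1/\epsilon$, so that every class has a *hub*. No distance exceeds the route through the hub by more than $\epsilon D$. Conversely, the distance from any vertex to a random member of the class equals that route up to mean error $\epsilon D$.

Given the distances, this yields $(1+\epsilon)$-approximations in time $F(k,\epsilon,p)\,\mathrm{poly}(n)$ for $k$-center and, with randomization, for $k$-median and every efficiently computable monotone norm objective. It also yields $k$-median coresets of size polynomial in $k/\epsilon$. For unrestricted $k$, the factor $2^{p-1}$ cannot be improved in polynomial time unless $\mathrm P=\mathrm{NP}$. Finally, the scatter dimension of these metrics is $\Theta(\epsilon^{-2})$ at $p=2$, but is exponential in a power of $1/\epsilon$ for every $p>2$.

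## 1 Introduction

One way to cluster a graph is to put a distance on its vertices and then run a metric clustering algorithm. The $p$-resistance $r_p$ of Herbster and Lever [20] provides a family of such distances, which moves from minimum cuts through effective resistance to shortest paths as $p$ grows. Herbster [19] proved that $\rho:=r_p^{1/(p-1)}$ satisfies

$$\rho(a,c)\le\rho(a,b)+\rho(b,c);$$

see also [18, 22]. He concluded that the farthest-first heuristic [17] approximates $k$-center within a factor $2$ in $\rho$, that is, within $2^{p-1}$ in $r_p$. Saito and Herbster [26] later proposed clustering by $k$-medoids in $\rho$.

For arbitrary metrics such constant factors are unavoidable, even if time $F(k)\,\mathrm{poly}(n)$ is allowed. Under standard hypotheses the limits are $2$ for $k$-center [13] and $1+2/e$ for $k$-median [10]. Coresets for $k$-median must also grow with $n$ [5]. The question is whether $p$-resistance metrics have enough further structure to escape these limits. Their geometry is one of the topics raised by Kalman and Krauthgamer [22].

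A hint comes from large random geometric graphs. There the effective resistance degenerates to $1/\deg(x)+1/\deg(y)$ [24], and a similar collapse occurs for a range of $p$ [3]. The metric then looks like that of a star, with every route passing through one hub. We show that, after partitioning, this happens in every graph.

Fix $p\in(1,\infty)$ and put

$$q:=\frac p{p-1},\qquad \kappa:=p+\max(2,q).$$

Throughout, $C$ denotes positive constants that depend only on $p$. Our main result, Theorem 1, partitions any distribution on a set of diameter $D$ into classes, with entropy at most $C\epsilon^{-\kappa}$. The barycenter $\mu_K$ of each class $K$ then obeys the triangle inequality up to $\epsilon D$, as though it were a vertex. Moreover, for every vertex $y$,

$$\mathbb E_{x\sim\mu_K}\big|\rho(x,y)-\rho(x,\mu_K)-\rho(\mu_K,y)\big|\le\epsilon D .$$

One consequence sharpens the triangle inequality when there are many intermediate points. If $B$ is a set of $N\ge2$ vertices with diameter at most $D$, then for all vertices $a,c$,

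$$\rho(a,c)\le\max_{b\in B}\big(\rho(a,b)+\rho(b,c)\big)-\min_{b\ne b'\in B}\rho(b,b')+\frac{CD}{(\log N)^{1/\kappa}} .\tag{1}$$

For clustering we obtain the following. Centers are vertices, and the algorithms take the distances as given.

- A deterministic $(1+\epsilon)$-approximation for $k$-center in time $\exp\big(Ck\epsilon^{-1}(\log k+\epsilon^{-\kappa})\big)\,n$. When $k$ is unrestricted, beating $2^{p-1}$ is NP-hard.
- Coresets for $k$-median in $\rho$ of size $(k/\epsilon)^{C}$, up to a constant factor, and hence a randomized scheme whose time is singly exponential in that size.
- A randomized parameterized approximation scheme for every monotone norm of the vector of $\rho$-distances that can be evaluated in polynomial time.

The last result uses the framework of Abbasi et al. [1], which requires a bound on the *scatter dimension*. Such bounds are known for doubling metrics and for the shortest-path metrics of restricted graph classes [1, 8, 14]. Here the graph is unrestricted.

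At $p=2$ the metric is a squared Euclidean distance, so small $k$-median coresets were already available from work on $k$-means [12]. The Euclidean representation does not account for the $k$-center and general norm results, since $k$-center with centers drawn from a finite Euclidean set is hard to approximate even in parameterized time [2].

Section 2 extends $\rho$ to distributions and collects the facts about potentials that we need. Section 3 proves the main theorem. Section 4 treats clustering.

## 2 $p$-Resistance between distributions

Let $\mathcal G=(V,E)$ be a connected graph on $n$ vertices with edge weights $A_e>0$. Orient the edges arbitrarily, and write $\nabla_eu$ for the difference of a labelling $u:V\to\mathbb R$ across $e$. Put

$$\|u\|^p:=\sum_{e\in E}A_e|\nabla_eu|^p .$$

For a probability distribution $\mu$ on $V$, let $\mu(u)$ be the mean of $u$. We identify a vertex with the point mass at it, and write $t_+:=\max(t,0)$.

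**Definition 1.** *For distributions $\mu,\nu$ on $V$, let*

$$\|\mu-\nu\|^*:=\max_{\|u\|\le1}\big(\mu(u)-\nu(u)\big),\qquad \rho(\mu,\nu):=\big(\|\mu-\nu\|^*\big)^q .$$

The $p$-resistance between two vertices is $r_p(x,y)=\rho(x,y)^{p-1}$. Its reciprocal is the least value of $\|u\|^p$ with $u(x)=1$ and $u(y)=0$. The extension to distributions is also used in [25]. Distances and diameters refer to $\rho$ unless stated otherwise. Scaling all weights scales $\rho$, so we may choose the unit of distance freely.

Optimizing over scalar multiples of $u$ gives

$$\rho(\mu,\nu)=\max_u\Big\{q\big(\mu(u)-\nu(u)\big)-(q-1)\|u\|^p\Big\}.\tag{2}$$

We call a maximizer $v$ a *potential of $(\mu,\nu)$*. Since $(q-1)p=q$, stationarity says that

$$\sum_eA_e|\nabla_ev|^{p-1}\operatorname{sgn}(\nabla_ev)\,\nabla_eg=\mu(g)-\nu(g)\quad\text{for all }g.\tag{3}$$

Taking $g=v$ shows that $\|v\|^p=\mu(v)-\nu(v)=\rho(\mu,\nu)$.

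The next lemma is a form of the truncation argument in [19]. For its last part compare [21, Theorem 2.16].

**Lemma 1** (Truncation). *Let $v$ be a potential of $(\mu,\nu)$.*

1. *If $\varphi:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz, then*
$$\|\varphi(v)\|^p\le\sum_eA_e|\nabla_ev|^{p-1}|\nabla_e\varphi(v)|=\mu(\varphi(v))-\nu(\varphi(v)).$$
2. *If $\mu$ is a vertex $x$, then $v\le v(x)$. If $\nu$ is a vertex $y$, then $v\ge v(y)$.*
3. *For all vertices $a,b$ we have $|v(a)-v(b)|\le\rho(a,b)$. On any set of diameter at most $1$, $v$ agrees with a labelling of norm at most $1$.*

*Proof.* Part 1 is (3) with $g=\varphi(v)$.

For part 2 take $\varphi(t)=(t-v(x))_+$. Then $\|\varphi(v)\|^p\le0$, so $\varphi(v)$ is constant and hence zero. The other case is symmetric.

For part 3, clamp $v$ to the interval between $v(a)$ and $v(b)$, whose length we call $\ell$. By part 1 the result $u$ has $\|u\|^p\le\ell$. Then (2) gives $\rho(a,b)\ge q\ell-(q-1)\ell=\ell$. For the last claim, take $a$ and $b$ to be the points of the set where $v$ is largest and smallest. □

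We also use uniform convexity. Let $s:=\max(2,q)$. There is $c_p>0$ such that all vectors $\sigma,\tau$ with coordinate sum zero satisfy

$$\Big(\Big\|\frac{\sigma+\tau}2\Big\|^*\Big)^s+c_p\big(\|\sigma-\tau\|^*\big)^s\le\frac{(\|\sigma\|^*)^s+(\|\tau\|^*)^s}2 .\tag{4}$$

In $\ell_q$ this is Clarkson's inequality for $q\ge2$, and $2$-uniform convexity for $q\le2$ [6]. The norm $\|\cdot\|^*$ is dual to a subspace of $\ell_p$, so it is a quotient of $\ell_q$. Applying the $\ell_q$ inequality to least-norm preimages of $\sigma$ and $\tau$ gives (4).

## 3 Reverse Triangle Inequality

Let $\mu$ be a distribution with support $X$. For $K\subseteq X$, let $\mu_K$ be $\mu$ conditioned on $K$. The *entropy* of a partition of $X$ is $\sum_K\mu(K)\log(1/\mu(K))$. A partition of entropy at most $H$ has a class of mass at least $e^{-H}$.

We first find classes on which every labelling of small norm is nearly constant. The proof is an energy increment argument, as in [15], with each increment charged against entropy.

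**Lemma 2** (Concentration). *Suppose $X$ has diameter at most $1$, and let $0<2\delta\le\eta\le1$. There is a partition of $X$ of entropy at most $C\eta^{-s}\log(e/\delta)$ such that, for every class $K$ and every $u$ with $\|u\|\le1$,*

$$\mu_K\{x:u(x)>\mu_K(u)+\eta\}\le\delta .\tag{5}$$

*Proof.* Fix $o\in X$ and put $\Phi(\nu):=(\|\nu-o\|^*)^s$. This is a convex function of $\nu$, so the *index* $\sum_K\mu(K)\Phi(\mu_K)$ of any partition lies in $[0,1]$.

Start with a single class. Whenever (5) fails for some $K$ and $u$, split $K$ into the set $K'$ appearing in (5) and its complement $K''$. Put $\theta:=\mu_K(K')>\delta$ and $t:=\min(\theta,1-\theta)$.

The labelling $u$ varies by at most $1$ on $X$. Balancing its deviations above and below its mean on $K$ gives $\theta\eta\le1-\theta$, and hence $t\ge\delta$. Also $\mu_{K'}(u)-\mu_{K''}(u)\ge\eta$, so $\|\mu_{K'}-\mu_{K''}\|^*\ge\eta$.

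The function

$$\lambda\mapsto\lambda\Phi(\mu_{K'})+(1-\lambda)\Phi(\mu_{K''})-\Phi\big(\lambda\mu_{K'}+(1-\lambda)\mu_{K''}\big)$$

is concave and vanishes at $0$ and $1$. By (4) it is at least $c_p\eta^s$ at $1/2$. Evaluating it at $\theta$ shows that the split raises the index by at least $2c_p\eta^s\,t\,\mu(K)$.

The split raises the entropy by at most $\mu(K)\,t\log(e/t)\le\mu(K)\,t\log(e/\delta)$. The process stops because $X$ is finite, and summing over the splits gives the bound. □

Next we need to make a family of potentials nearly disjointly supported, at little cost in norm. We do this by subtracting a well-chosen pointwise quantile of the family.

**Lemma 3** (Localization). *Let $0<\eta\le1/2$ and $\theta_0:=\eta^p\exp(-\eta^{-p})$. Let $g$ be a random labelling, taking finitely many values, with $g\le1$ and $\mathbb E\|g\|^p\le1$. There are $\theta\in[\theta_0,\eta^p]$ and $Q:V\to[0,1]$ such that $\theta\|Q\|^p\le\eta^p$ and, for every vertex $a$,*

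$$\mathbb P\big(g(a)>Q(a)\big)\le\theta,\qquad\text{and}\qquad Q(a)>\eta\ \text{ only if }\ \mathbb P\big(g(a)>\eta\big)>\theta .$$

*Proof.* For $t\in(0,1)$ let $Q_t(a):=\min\{\lambda:\mathbb P(g(a)>\lambda)\le t\}$. When $t$ is uniform, the pair $(Q_t(a),Q_t(b))$ is the monotone coupling of $g(a)$ and $g(b)$. This coupling minimizes the $p$th moment of the difference. Summing over edges gives

$$\int_0^1\|Q_t\|^p\,dt\le\mathbb E\|g\|^p\le1 .$$

On the other hand, $\int_{\theta_0}^{\eta^p}\eta^p\,dt/t=1$. So some $\theta\in[\theta_0,\eta^p]$ has $\theta\|Q_\theta\|^p\le\eta^p$. Take $Q:=(Q_\theta)_+$. □

**Theorem 1** (Hubs). *Let $p\in(1,\infty)$ and $\epsilon\in(0,1)$. Let $\mu$ be a distribution whose support $X$ has diameter at most $D$. There is a partition of $X$ of entropy at most $C\epsilon^{-\kappa}$ such that, for every class $K$, the function $\zeta_K:=\rho(\cdot,\mu_K)$ satisfies*

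$$\rho(x,y)\le\zeta_K(x)+\zeta_K(y)+\epsilon D\qquad\text{for all }x,y\in V,\tag{6}$$

$$\mathbb E_{x\sim\mu_K}\big|\rho(x,y)-\zeta_K(x)-\zeta_K(y)\big|\le\epsilon D\qquad\text{for all }y\in V.\tag{7}$$

*Proof.* Scale so that $D=1$. Let $\eta\le1/2$ be a small constant multiple of $\epsilon$, let $\theta_0$ be as in Lemma 3, and apply Lemma 2 with $\delta:=\eta\theta_0$. Since $\log(e/\delta)\le C\eta^{-p}$, the entropy is at most $C\eta^{-\kappa}$.

Fix a class $K$ and write $\zeta=\zeta_K$. By convexity,

$$\zeta(y)\le\mathbb E_{x\sim\mu_K}\rho(x,y),\tag{8}$$

so $\zeta\le1$ on $X$.

*Step 1: the upper bound.* Let $v$ be a potential of $(x,y)$, and put $t:=\mu_K(v)\in[v(y),v(x)]$. By Lemma 1(3), the bound (5) applies to $v$, and $v$ varies by at most $1$ on $X$. Therefore

$$\mu_K\big((t-v)_+\big)=\mu_K\big((v-t)_+\big)\le\eta+\delta\le2\eta .$$

By Lemma 1(1), $\|(v-t)_+\|^p\le v(x)-t$. Using $(v-t)_+$ in (2) gives

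$$\zeta(x)\ge q\big(v(x)-t-2\eta\big)-(q-1)\big(v(x)-t\big)=v(x)-t-2q\eta .$$

In the same way, $(t-v)_+$ gives $\zeta(y)\ge t-v(y)-2q\eta$. Adding the two,

$$\rho(x,y)\le\zeta(x)+\zeta(y)+4q\eta .\tag{9}$$

*Step 2: localized potentials.* For each vertex $z$, let $g_z$ be the potential of $(z,\mu_K)$ with $\mu_K(g_z)=0$. Then

$$g_z\le g_z(z)=\|g_z\|^p=\zeta(z).$$

From now on $x$ is random with law $\mu_K$, and $\bar\zeta:=\mathbb E\zeta(x)\le1$. Apply Lemma 3 to $g_x$, and put

$$f_x:=(g_x-Q)_+ .$$

This labelling takes values in $[0,1]$. At any given vertex it is nonzero with probability at most $\theta$.

If $x'$ is an independent copy of $x$, then (5) gives $\mathbb P(g_x(x')>\eta)\le\delta$. By Lemma 3 and Markov's inequality, $\mu_K\{Q>\eta\}\le\delta/\theta\le\eta$. Hence $\mu_K(Q)\le2\eta$, and

$$\mathbb Ef_x(x)\ge\bar\zeta-2\eta .\tag{10}$$

*Step 3: a test labelling.* Fix $y\in V$ and put $h:=g_y$. By Lemma 1(3), $|h|\le1$ on $X$.

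View each edge $e$ as a segment of length $A_e^{-1/(p-1)}$, and extend $h$, $f_x$, $g_x$ and $Q$ linearly along the segments. A piecewise linear function $u$ on the resulting network satisfies $\|u|_V\|^p\le\int|u'|^p$, by Jensen's inequality. Equality holds if $u$ is linear on every segment. On this network define

$$u_x:=h-\min\big(f_x,(2-h)_+\big).$$

Since $f_x(x)\le1\le2-h(x)$, we have $u_x(x)=h(x)-f_x(x)$. Also $u_x(y)\ge\zeta(y)-f_x(y)$. Now $\mathbb Eh(x)=0$ and $\mathbb Ef_x(y)\le\theta\le\eta$, so (10) gives

$$\mathbb E\big[u_x(y)-u_x(x)\big]\ge\zeta(y)+\bar\zeta-3\eta .\tag{11}$$

Let $\Omega_x$ be the set of points with $h<2$ that lie on a segment where $f_x$ is not identically zero. An interior point of a segment belongs to $\Omega_x$ with probability at most $2\theta$. Outside $\Omega_x$ we have $u_x=h$. On $\Omega_x$ we have, almost everywhere,

$$|u_x'|\le|f_x'|+2|h'|\le|g_x'|+|Q'|+2|h'| .$$

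By Lemma 1(1),

$$\int_{\{h<2\}}|h'|^p=\sum_eA_e|\nabla_eh|^{p-1}|\nabla_e\min(h,2)|=\min(h(y),2)\le2 .$$

Thus

$$\mathbb E\!\int_{\Omega_x}\!|g_x'|^p\le\bar\zeta,\qquad \mathbb E\!\int_{\Omega_x}\!|Q'|^p\le2\theta\|Q\|^p\le2\eta^p,\qquad \mathbb E\!\int_{\Omega_x}\!|h'|^p\le4\theta\le4\eta^p .$$

Minkowski's inequality now yields

$$\mathbb E\big\|u_x|_V\big\|^p\le\zeta(y)+\big(\bar\zeta^{1/p}+10\eta\big)^p\le\zeta(y)+\bar\zeta+C\eta .\tag{12}$$

*Step 4: conclusion.* Use $u_x|_V$ in formula (2) for $\rho(y,x)$, and average over $x$. By (11) and (12),

$$\mathbb E\rho(x,y)\ge\zeta(y)+\bar\zeta-C\eta .$$

So the variable $\zeta(x)+\zeta(y)+4q\eta-\rho(x,y)$ has mean at most $C\eta$. By (9) it is nonnegative. Both (6) and (7) follow when $\eta$ is a small enough multiple of $\epsilon$. □

**Corollary 1.** *Inequality (1) holds.*

*Proof.* Put $\epsilon:=C'(\log N)^{-1/\kappa}$, where $C'$ is large enough that the entropy bound of Theorem 1 is less than $\log N$. If $\epsilon\ge1$, then (1) follows from the ordinary triangle inequality.

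Otherwise apply Theorem 1 to the uniform distribution on $B$. Some class $K$ has at least two points. Let $\bar\zeta$ be the mean of $\zeta_K$ on $K$. Averaging (6) over distinct pairs in $K$ gives $\min_{b\ne b'}\rho(b,b')\le2\bar\zeta+\epsilon D$. By (7) and then (6),

$$\mathbb E_{b\sim\mu_K}\big(\rho(a,b)+\rho(b,c)\big)\ge2\bar\zeta+\zeta_K(a)+\zeta_K(c)-2\epsilon D\ge2\bar\zeta+\rho(a,c)-3\epsilon D .$$

Combining the two bounds gives (1). □

The next corollary is the general form of the collapse observed in [3, 24]. Apart from one additive term per vertex, the metric is described on average by a matrix of bounded size.

**Corollary 2.** *Let $x,y$ be independent with any law $\mu$ on $V$, and let $\epsilon\in(0,1)$. There are a map $\pi$ from $V$ to at most $\exp(C\epsilon^{-2\kappa-1})$ labels, a function $\alpha:V\to[0,\infty)$ and a matrix $\beta$ such that*

$$\mathbb E\big|\rho(x,y)-\alpha(x)-\alpha(y)-\beta_{\pi(x),\pi(y)}\big|\le\epsilon\,\mathbb E\rho(x,y).$$

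*Proof.* We may assume that $\mathbb E\rho(x,y)=1$. Choose $o$ with $\mathbb E\rho(x,o)\le1$. The ball of radius $1/\epsilon$ about $o$ has mass at least $1-\epsilon$. Apply Theorem 1, with accuracy $\epsilon^2$, to $\mu$ conditioned on this ball. The entropy is at most $H:=C\epsilon^{-2\kappa}$.

The classes of conditional mass below $e^{-H/\epsilon}$ have total mass at most $\epsilon$. Merge them, together with all unassigned vertices, into one class $K_0$ of mass at most $2\epsilon$. Let $\pi$ record the class. Put $\alpha:=\rho(\cdot,o)$ on $K_0$, and $\alpha:=\zeta_K$ on each other class $K$. By (8), $\mathbb E\alpha(y)\le2$.

Set $\beta$ to zero in the row and column of $K_0$. For $x\in K_0$ the error is at most $\rho(y,o)+\alpha(y)$. So pairs that meet $K_0$ contribute at most $12\epsilon$.

For other classes $K,K'$, let $x\sim\mu_K$ and $y\sim\mu_{K'}$, and put $\phi:=\zeta_K-\zeta_{K'}$. Applying (7) to both classes gives $\mathbb E|\phi(x)+\phi(y)|\le4\epsilon$. With $\beta_{K,K'}:=-\mathbb E\phi(x)$, Jensen's inequality gives $\mathbb E|\phi(y)-\beta_{K,K'}|\le4\epsilon$. By (7) for $K$, the mean error on $K\times K'$ is at most $6\epsilon$.

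The total is at most $18\epsilon$, and we rescale $\epsilon$. □

**Corollary 3.** *Let $W\subseteq V$ have diameter at most $D$, let $\nu$ be a distribution on $V$, and let $\epsilon\in(0,1)$. The functions $\rho(c,\cdot)$, $c\in W$, have an $\epsilon D$-net in $L^1(\nu)$ of size at most $\exp(C\epsilon^{-\kappa})$.*

*Proof.* Take a maximal $W_0\subseteq W$ whose functions are pairwise more than $\epsilon D$ apart. Apply Theorem 1, with accuracy $\epsilon/8$, to the uniform distribution on $W_0$. Some class $K$ has $|K|\ge|W_0|\exp(-C\epsilon^{-\kappa})$.

Average (7) over $y\sim\nu$. For at least half of the $c\in K$, the function $\rho(c,\cdot)$ is then within $\epsilon D/4$ of $\zeta_K(c)+\zeta_K$. For these $c$, the numbers $\zeta_K(c)\in[0,D]$ are pairwise more than $\epsilon D/2$ apart. Hence $|K|\le6/\epsilon$. □

## 4 Approximation schemes for clustering

Write $\rho(x,S):=\min_{c\in S}\rho(x,c)$. Each distance is determined by a convex minimization. We take the distances as given and charge unit time for reading one.

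### 4.1 $k$-Center

The $k$-center problem asks for a set $S$ of at most $k$ vertices that minimizes $\max_x\rho(x,S)$. The algorithm in Figure 1 looks at the vertex farthest from the current centers, as farthest-first does. It may use that vertex to move an existing center instead of opening a new one. Inequality (1) limits the number of moves that must be tried.

> **Search**$\big((a_1,d_1),\dots,(a_l,d_l)\big)$, first called on the empty list, with target radius $1$:
>
> 1. Let $y$ be a vertex farthest from $S=\{a_1,\dots,a_l\}$ (any vertex if $l=0$).
> 2. If $l\ge1$ and $\rho(y,S)\le1+\epsilon$, report $S$ and return.
> 3. If $l<k$, call Search with $(y,1)$ appended.
> 4. For each $i\le l$ with $d_i>\epsilon$, greedily choose a maximal subset $B$ of $\{b:\rho(a_i,b)\le d_i,\ \rho(b,y)\le1\}$ whose pairwise distances exceed $d_i-\epsilon/2$. For each $b\in B$, call Search with $(a_i,d_i)$ replaced by $(b,d_i-\epsilon/2)$.

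Figure 1: Farthest-first search with moving centers

**Theorem 2.** *For $p\in(1,\infty)$ and $\epsilon\in(0,1)$, a $(1+\epsilon)$-approximate $k$-center clustering, in $\rho$ or in $r_p$, can be found deterministically from the distances in time $\exp\big(Ck\epsilon^{-1}(\log k+\epsilon^{-\kappa})\big)\,n$.*

*Proof.* Suppose first that the optimal radius is at most $1$, and fix an optimal solution. Call a list *good* if this solution has distinct centers $c_1,\dots,c_l$ with $\rho(a_i,c_i)\le d_i$ for all $i$. The empty list is good.

Consider a call on a good list that does not report, and let $c$ be an optimal center within distance $1$ of $y$. If $c$ is none of the $c_i$, then $l<k$ and step 3 produces a good list. If $c=c_i$, then $d_i\ge\rho(a_i,y)-1>\epsilon$, and $c$ lies in the set from which $B$ is chosen. By maximality, some $b\in B$ has $\rho(b,c)\le d_i-\epsilon/2$, so step 4 produces a good list.

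The recursion has depth at most $k(1+2/\epsilon)$. Hence some call reports.

Each set $B$ has diameter at most $2$. If $|B|\ge2$, then (1) applied to $a_i$ and $y$ gives

$$1+\epsilon<(d_i+1)-(d_i-\epsilon/2)+C(\log|B|)^{-1/\kappa}.$$

Thus $|B|\le N:=\exp(C\epsilon^{-\kappa})$. There are $(kN)^{O(k/\epsilon)}$ calls, and each takes time $O(kNn)$.

Finally, farthest-first determines the optimal radius within a factor $2$. Trying $O(1/\epsilon)$ units of distance and keeping the best report gives a factor $(1+\epsilon)^2$ in $\rho$. This is a factor $(1+\epsilon)^{2(p-1)}$ in $r_p$, and we rescale $\epsilon$. □

When $k$ is unrestricted, the guarantee in [19] is best possible.

**Theorem 3.** *For every $p>1$ and $\epsilon>0$, it is NP-hard to approximate $k$-center in $r_p$ within $2^{p-1}-\epsilon$ when $k$ is part of the input. This holds even for unweighted graphs of maximum degree three.*

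*Proof.* Dominating set is NP-hard on connected graphs of maximum degree three [16]. We use the standard fact that replacing an edge $uv$ by a path $u,a,b,c,v$ raises the domination number by exactly one. To extend a dominating set, add $c$ if it contains $u$, otherwise $a$ if it contains $v$, and otherwise $b$. Conversely, a dominating set of the new graph meets $\{a,b,c\}$. Delete those members, and add $u$ if there were at least two.

So for any fixed $t$, the problem remains hard after every edge is replaced by a path with $3t+1$ edges. In such a graph, adjacent vertices have $r_p\le1$.

Let $x,y$ be distinct and nonadjacent. The vertices within $t$ steps of $x$ induce a tree with at most three edges at each depth. Hence $\psi:=(1-\mathrm{dist}(x,\cdot)/t)_+$, where $\mathrm{dist}$ counts steps, has $\|\psi\|^p\le3t^{1-p}$.

If $y$ lies outside this tree, put $u:=\psi$. Otherwise, delete from the tree the first two edges of the path from $x$ to $y$. Let $w$ equal $1$, $\frac12$ and $0$ on the three resulting components, in order. Put $u:=\min(w,\psi)$ on the tree and $u:=0$ elsewhere. In both cases $u(x)=1$ and $u(y)=0$, so

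$$1/r_p(x,y)\le\|u\|^p\le2^{1-p}+3t^{1-p}.$$

For large $t$ this gives $r_p(x,y)>2^{p-1}-\epsilon$. Thus, if a dominating set of size $k$ exists, every $(2^{p-1}-\epsilon)$-approximate solution is a dominating set. □

### 4.2 $k$-Median

For weights $w:V\to[0,\infty)$, put $\mathrm{cost}_w(S):=\sum_xw(x)\rho(x,S)$. An *$\epsilon$-coreset* is a weighting $w'$ with $|\mathrm{cost}_{w'}(S)-\mathrm{cost}_w(S)|\le\epsilon\,\mathrm{cost}_w(S)$ whenever $1\le|S|\le k$. Its size is the size of its support.

We use importance sampling in the manner of Langberg and Schulman [23], together with Pollard's bound [11, Theorem 29.1]. Suppose a family of $[0,1]$-valued functions has a $\gamma/8$-net of size $N$ in $L^1(\nu)$ for every $\nu$. The bound says that, with probability at least $1-8N\exp(-m\gamma^2/128)$, the averages over $m$ independent samples are all within $\gamma$ of the means.

**Theorem 4.** *For $p\in(1,\infty)$ and $\epsilon\in(0,1)$, every weighting has an $\epsilon$-coreset of size at most $Z:=Ck^{\kappa+2}\epsilon^{-2\kappa-2}$. With probability at least $2/3$, it can be computed from the distances in time polynomial in the input size and $1/\epsilon$. A $(1+\epsilon)$-approximate $k$-median clustering can then be found in further time $k^{Z}\,\mathrm{poly}(n)$.*

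*Proof.* Compute a constant-factor solution [4], and treat each of its clusters separately. Let a cluster have center $a$. If its cost is zero, keep $a$ with its weight. Otherwise scale so that its total weight and its cost are both $1$. Define

$$\sigma(x):=1+\rho(x,a),\qquad R:=\rho(a,S),\qquad\psi_S(x):=\frac{\rho(x,S)}{(1+R)\,\sigma(x)}\in[0,1].$$

We claim that, for every $\nu$, the functions $\psi_S$ have a $4\epsilon$-net in $L^1(\nu)$ of size $\exp\big(Ck(k/\epsilon^2)^\kappa\big)$.

Put $M:=1+1/\epsilon$ and $\eta:=\epsilon/k$. We first cover the functions $\chi_c:=\min(\rho(c,\cdot)/\sigma,\,M)$, $c\in V$. Let $W_j:=\{c:2^j\le\sigma(c)<2^{j+1}\}$, a set of diameter at most $2^{j+2}$, and let

$$I_j:=\big[\,2^j/(M+1),\ 2^{j+1}/\eta\,\big].$$

Take $c\in W_j$. By the triangle inequality, $\chi_c(x)=M$ when $\sigma(x)$ lies below $I_j$, and $|\chi_c(x)-1|\le\eta$ when $\sigma(x)$ lies above $I_j$. For $c,c'\in W_j$ it follows that

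$$|\chi_c-\chi_{c'}|\le(M+1)2^{-j}\,|\rho(c,\cdot)-\rho(c',\cdot)| .$$

So Corollary 3 gives an $\eta$-net of size $\exp(C(M/\eta)^\kappa)$ for the functions arising from any one $W_j$.

Each number lies in $O(\log(M/\eta))$ of the intervals $I_j$. Hence only $O((M/\eta)\log(M/\eta))$ indices $j$ have $\nu\{\sigma\in I_j\}>\eta/M$, and for these we use the nets just found.

For any other $j$ and any $c\in W_j$, the function $\chi_c$ is within $2\eta$ of the step function equal to $M$ on $\{\sigma<2^j\}$ and to $1$ elsewhere. These step functions form a monotone chain, so they have an $\eta$-net of size $M/\eta+1$. Altogether, the $\chi_c$ have a $3\eta$-net of size $\exp(C(M/\eta)^\kappa)$.

If $R>1/\epsilon$, then $|\psi_S-1/\sigma|\le\epsilon$ everywhere. Otherwise $\psi_S=(1+R)^{-1}\min_{c\in S}\chi_c$. Replace each $\chi_c$ by a net function, and round $(1+R)^{-1}$ to a multiple of $\epsilon/M$. This proves the claim.

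Now draw $m:=Ck^{\kappa+1}\epsilon^{-2\kappa-2}$ points of the cluster with probabilities $w(x)\sigma(x)/2$, and give each draw weight $2/(m\sigma(x))$. The true and sampled costs of $S$ on the cluster are $2(1+R)$ times the mean and the sample average of $\psi_S$, respectively. By Pollard's bound, with probability at least $1-1/(3k)$ they differ by at most $64\epsilon(1+R)$ for all $S$.

By the triangle inequality, $1+R$ is at most twice the cost of $\{a\}$ on the cluster plus the cost of $S$ on the cluster. Undoing the scaling and summing over clusters bounds the total error by $C\epsilon\,\mathrm{cost}_w(S)$. We then rescale $\epsilon$.

To cluster, try every assignment of the coreset to $k$ groups, and choose the best vertex as center for each group. □

### 4.3 Norm objectives and scatter dimension

Following [1], an *$\epsilon$-scattering* is a sequence of pairs $(x_1,y_1),\dots,(x_m,y_m)$ such that

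$$\rho(x_i,y_j)\le1\quad(j<i),\qquad\rho(x_i,y_i)>1+\epsilon .$$

The *scatter dimension* $\lambda_p(\epsilon)$ is the supremum of the lengths of such sequences, over all connected weighted graphs.

**Theorem 5.** *Let $\epsilon\in(0,1)$.*

1. *For every $p\in(1,\infty)$, $\lambda_p(\epsilon)\le\exp(C\epsilon^{-2\kappa})$.*
2. *For effective resistance, $\lambda_2(\epsilon)=\Theta(\epsilon^{-2})$.*
3. *For $p>2$ and all sufficiently small $\epsilon$, $\lambda_p(\epsilon)\ge\exp\big(\epsilon^{-(p-2)/(3p)}/C\big)$.*

*Proof of 1.* The points $x_2,\dots,x_m$ are distinct and lie within distance $1$ of $y_1$. Apply Theorem 1 to their uniform distribution, with $D=2$ and accuracy $\epsilon^2/80$. Some class has $|K|\ge(m-1)\exp(-C\epsilon^{-2\kappa})$. Choose $K'\subseteq K$ with $|K'|\ge\epsilon|K|/9$ on which $\zeta_K$ varies by at most $\epsilon/4$.

Let $x_j$ be the first point of $K'$. By (6), every other $x_i\in K'$ satisfies

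$$\zeta_K(x_i)+\zeta_K(y_j)-\rho(x_i,y_j)\ge\rho(x_j,y_j)-\frac{\epsilon^2}{40}-\frac\epsilon4-1\ge\frac\epsilon2 .$$

If $|K'|\ge2$, the left side of (7) at $y_j$ is therefore at least $\epsilon^2/36>\epsilon^2/40$, a contradiction. So $|K|\le9/\epsilon$.

*Proof of 2.* Let $L$ be the Laplacian and $\boldsymbol e_y$ the coordinate vector of $y$. Then $\rho(a,y)=(\boldsymbol e_a-\boldsymbol e_y)^\top L^+(\boldsymbol e_a-\boldsymbol e_y)$. So $w_j:=\rho(y_j,\cdot)-\rho(y_1,\cdot)$ satisfies $Lw_j=2(\boldsymbol e_{y_1}-\boldsymbol e_{y_j})$.

Put $G_i:=\max_{j\le i}w_j$. At a vertex where $G_i=w_j$ we have $LG_i\le Lw_j$. Hence $LG_i\le2\boldsymbol e_{y_1}$ coordinatewise.

For $2\le i<m$, let $g:=G_i-G_{i-1}\ge0$. Then

$$\|G_{i-1}\|^2=\|G_i\|^2-2g^\top LG_i+\|g\|^2\ge\|G_i\|^2-4g(y_1)+\|g\|^2 .$$

So $J_i:=4G_i(y_1)-\|G_i\|^2$ satisfies $J_i-J_{i-1}\ge\|g\|^2$.

We have $g(x_i)>\epsilon$ and $g(y_i)=0$. The route through $y_1$ and $x_m$ shows that $\rho(x_i,y_i)\le3$. Therefore $\|g\|^2\ge\epsilon^2/3$. Also $J_1=0$, and $J_{m-1}\le8$ because $\rho(y_j,y_1)\le2$ for $j<m$. It follows that $m\le2+24/\epsilon^2$.

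For the lower bound, let $t\ge5$. Take vertices $a_1,\dots,a_t,b_1,\dots,b_t$, and join $a_i$ to $b_j$ by a unit edge whenever $i\ne j$. By symmetry and Foster's theorem, adjacent vertices have resistance $\frac{2t-1}{t(t-1)}$. Holding $a_i$ and $b_i$ at voltages $\pm1$ puts the other vertices at $\pm\frac1{2t-3}$, which gives $\rho(a_i,b_i)=\frac{2t-3}{(t-1)(t-2)}$. Scale so that these two values are $\frac12$ and $\frac12+\gamma$. Then $\frac1{2t}<\gamma\le\frac2t$.

For $1\le l\le t/5$, attach a leaf $x_{l,i}$ to $a_i$ by resistance $\frac12-l\gamma$, and a leaf $y_{l,i}$ to $b_i$ by resistance $l\gamma$. Then

$$\rho(x_{l,i},y_{l',j})=1+(l'-l)\gamma+\gamma\mathbf 1_{i=j}.$$

In lexicographic order, these pairs form a $\frac1{2t}$-scattering of length $t\lfloor t/5\rfloor$.

*Proof of 3.* An edge of *length* $\ell$ will mean an edge of weight $\ell^{1-p}$. By the series and parallel laws and Rayleigh monotonicity [19, Theorem 1], internally disjoint $x$–$y$ paths of lengths $\ell_i$ give $1/r_p(x,y)\ge\sum_i\ell_i^{1-p}$.

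Take a complete binary tree of depth $t+1$. Name the leaves of its two halves $x_\sigma$ and $y_\sigma$, for $\sigma\in\{-1,1\}^t$. Take $2t$ copies of the tree, indexed by $(i,\pm)$ with $1\le i\le t$, and identify corresponding leaves.

All edges have length $1$, except that in copy $(i,\pm)$ the edge at $x_\sigma$ has length $1\pm\tau\sigma_i$, and the edge at $y_\sigma$ has length $1\mp\tau\sigma_i$. With $\ell:=2t+2$, define $\tau<1/2$ and $\gamma$ by

$$(2\tau)^{p-2}=\frac1{2t\ell^2},\qquad\gamma:=(2\tau)^p=\frac{2\tau^2}{t\ell^2}.$$

In copy $(i,\pm)$, the path from $x_\sigma$ to $y_{\sigma'}$ has length $\ell\pm\tau(\sigma_i-\sigma_i')$. For $|z|<1$ we have $(1+z)^{1-p}+(1-z)^{1-p}\ge2+2z^2$. Hence

$$1/r_p(x_\sigma,y_{\sigma'})\ge2t\ell^{1-p}(1+2\gamma)\qquad(\sigma\ne\sigma').$$

For $\sigma=\sigma'$, all $2t$ paths have length $\ell$. Label their vertices by length from $x_\sigma$. Give the label $j$ to every vertex of the subtrees hanging from the $j$th interior vertices of the paths. This is consistent at the identified leaves.

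The paths contribute $2t\ell$ to $\|u\|^p$. At most $2t\ell$ edges leave the paths, each with label difference $\tau$ and weight at most $2^p$. No other edge contributes. Dividing the labelling by $\ell$ gives

$$1/r_p(x_\sigma,y_\sigma)\le2t\ell^{1-p}(1+\gamma).$$

After scaling, the $2^t$ pairs $(x_\sigma,y_\sigma)$ therefore form a $\gamma/C$-scattering in any order. Since $\gamma\ge t^{-3p/(p-2)}/C$, the bound follows. □

Abbasi et al. [1] prove the following. Consider a class of finite metrics, closed under scaling and given by their distance tables, whose scatter dimension is finite for every $\epsilon$. For any monotone norm that can be evaluated in polynomial time, a randomized algorithm finds, with high probability, $k$ centers that minimize the norm of the distance vector within a factor $1+\epsilon$. Its running time is $F(k,\epsilon)\,\mathrm{poly}(n)$. Theorem 5(1) supplies the hypothesis.

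**Corollary 4.** *Fix $p\in(1,\infty)$. For every monotone norm $f$ that can be evaluated in polynomial time, the minimum of $f\big((\rho(x,S))_{x\in V}\big)$ over sets $S$ of $k$ vertices has a randomized $(1+\epsilon)$-approximation in time $F(k,\epsilon,p)\,\mathrm{poly}(n)$, given the distances.*

Some dependence on $p$ is necessary in Theorem 1 and Theorem 5(1), since on an unweighted graph $\rho$ tends to the shortest-path metric as $p\to\infty$. We have not optimized $\kappa$, and we do not know whether $\lambda_p(\epsilon)$ is polynomial in $1/\epsilon$ when $1<p<2$.

## References

[1] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In *FOCS*, 2023.

[2] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation for robust clustering in discrete geometric spaces. In *ICALP*, 2024.

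[3] M. Alamgir and U. von Luxburg. Phase transition in the family of $p$-resistances. In *NIPS*, 2011.

[4] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM Journal on Computing*, 33, 2004.

[5] D. Baker, V. Braverman, L. Huang, S. H.-C. Jiang, R. Krauthgamer, and X. Wu. Coresets for clustering in graphs of bounded treewidth. In *ICML*, 2020.

[6] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

[7] F. Baudier and C. Gartland. Umbel convexity and the geometry of trees. *Advances in Mathematics*, 2024. (Studies many-point metric inequalities related in form to (1).)

[8] R. Bourneuf and M. Pilipczuk. Bounding $\epsilon$-scatter dimension via metric sparsity. In *SODA*, 2025.

[9] H. Brezis and E. Lieb. A relation between pointwise convergence of functions and convergence of functionals. *Proceedings of the AMS*, 88, 1983. (The qualitative model for the splitting of norms in (12).)

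[10] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, and J. Li. Tight FPT approximations for $k$-median and $k$-means. In *ICALP*, 2019.

[11] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[12] D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: constant-size coresets for $k$-means, PCA, and projective clustering. *SIAM Journal on Computing*, 49, 2020.

[13] A. E. Feldmann. Fixed-parameter approximations for $k$-center problems in low highway dimension graphs. *Algorithmica*, 81, 2019.

[14] A. Filtser, H. Le, N. Mählmann, M. Pilipczuk, and M. Pilipczuk. Fatness and flatness. arXiv:2607.21474, 2026.

[15] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[16] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[17] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

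[18] V. Gurvich. Metric and ultrametric spaces of resistances. *Discrete Applied Mathematics*, 158, 2010.

[19] M. Herbster. A triangle inequality for $p$-resistance. 2010.

[20] M. Herbster and G. Lever. Predicting the labelling of a graph via minimum $p$-seminorm interpolation. In *COLT*, 2009.

[21] N. Kajino and R. Shimizu. $p$-Energy forms on fractals: recent progress. arXiv:2501.09002, 2025.

[22] L. Kalman and R. Krauthgamer. Flow metrics on graphs. arXiv:2112.06916, 2021.

[23] M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. In *SODA*, 2010.

[24] U. von Luxburg, A. Radl, and M. Hein. Getting lost in space: large sample analysis of the resistance distance. In *NIPS*, 2010.

[25] S. J. Robertson, C. Holtz, Z. Wan, G. Mishne, and A. Cloninger. Robust graph-based semi-supervised learning via $p$-conductances. arXiv:2502.08873, 2025.

[26] S. Saito and M. Herbster. Multi-class graph clustering via approximated effective $p$-resistance. In *ICML*, 2023.
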